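\documentclass[12pt,reqno]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Examples}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathscr E}
\def\D{\mathscr D}
\def\EE{\mathbb E}
\def\K{\mathcal K}
\def\Ent{{\rm Ent}}
\def\eps{\varepsilon}
\def\bSP{\beta_{\rm SP}}
\def\bSL{\beta_{\rm SL}}
\DeclareMathOperator{\re}{Re}

\title{\bf The optimal loss from polynomial super-Poincar\'e inequalities to super log-Sobolev inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best super log-Sobolev inequality that follows, for all symmetric Dirichlet forms, from the super-Poincar\'e inequality with rate function $bs^{-n/2}$, that is, from Nash's inequality. We construct examples showing that Euclidean space is not the worst case in any dimension $n\ge1$. Thus the sharp Nash inequality implies neither the sharp log-Sobolev inequality nor, for $n>2$, the sharp Sobolev inequality. For large $n$, the optimal additive loss in the log-Sobolev inequality lies between $\exp(-Cn^{1/3})$ and $\exp(-cn^{1/3})$. For $n>2$, the sharp Hardy inequality for decreasing rearrangements follows with no loss.
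\end{abstract}

\section{Introduction}

Consider a symmetric Dirichlet form $(\E,\D(\E))$ on $L^2(\mu)$, where $(\Omega,\mathscr F,\mu)$ is a $\sigma$-finite measure space. Neither locality nor regularity is assumed. We write $\mu(f)=\int f\,d\mu$, $\E(f)=\E(f,f)$ and
\[
\Ent_\mu(f^2)=\mu(f^2\log f^2)-\mu(f^2)\log\mu(f^2).
\]

\begin{defn}
\begin{itemize}
\item[(1)] The \emph{super-Poincar\'e inequality} (SPI) with rate function $\bSP$ is
\[
\mu(f^2)\le s\E(f)+\bSP(s)\mu(|f|)^2,\qquad s>0,\ f\in\D(\E).
\]
\item[(2)] The \emph{super log-Sobolev inequality} (SLSI) with real-valued rate function $\bSL$ is
\[
\Ent_\mu(f^2)\le s\E(f)+\bSL(s)\mu(f^2),\qquad s>0,\ f\in\D(\E).
\]
\end{itemize}
\end{defn}

The first inequality is due to Wang \cite{W} and the second to Davies and Simon \cite{DS}, following Gross \cite{G}. One passes from SPI to SLSI by cutting a function into slices \cite{BCLS,BM,W}. Chen and Yang \cite{CY} recently used this method on probability spaces to express each rate function through the other, up to unspecified constants. \emph{Our aim is to find the limit to which the passage from SPI to SLSI can be improved for the polynomial rates}
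\begin{equation}\label{poly}
\bSP(s)=bs^{-\nu},\qquad \nu=n/2,
\end{equation}
where $b>0$ and $n\ge1$ are real. After optimization in $s$, this SPI is Nash's inequality \cite{N}.

Let $j$ be the first positive zero of the Bessel function $J_\nu$. On $\R^n$, the best value of $b$ is $b_n=\Gamma(\nu+1)\pi^{-\nu}j^{-n}$, by Carlen and Loss \cite{CL}, and the best SLSI rate is $-\nu\log(\pi e^2s)$, see \cite{We}. These two rates are related by the case $\delta=0$ of
\begin{equation}\label{conv}
\bSL(s)=\log(bs^{-\nu})+\ell_n+\delta,\qquad \ell_n:=\log\frac{(j/e)^n}{\Gamma(\nu+1)}.
\end{equation}
Define $\delta_n$ as the least $\delta$ such that \emph{every} symmetric Dirichlet form satisfying SPI with rate \eqref{poly} satisfies SLSI with rate \eqref{conv}. It is finite by \cite{N,DS} or \cite{BCLS}, and it is independent of $b$ by scaling. The equality $\delta_n=0$ would say that Euclidean space is the worst case.

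Our examples are diffusions on the half-line. Let $m(dr)=r^{n-1}dr$. For a smooth function $\rho$ on $(0,\infty)$ bounded between positive constants, let $\E_\rho$ be the closure in $L^2(m)$ of
\[
\E_\rho(f)=\int_0^\infty f'(r)^2\rho(r)\,m(dr),\qquad f\in{\rm Lip}_c([0,\infty)).
\]
For integer $n$, the form $\E_1$ is the radial part of the Euclidean form, up to normalization. Its best SPI rate is $nj^{-n}s^{-\nu}$.

\begin{thm}\label{t1}
\begin{itemize}
\item[(1)] For every $n\ge1$ we have $\delta_n>0$. More precisely, some $\E_\rho$ satisfies SPI with rate \eqref{poly} and $b=nj^{-n}$, but violates SLSI with rate \eqref{conv} and $\delta=0$.
\item[(2)] There are absolute constants $c,C,n_0>0$ such that
\[
\exp(-Cn^{1/3})\le\delta_n\le\exp(-cn^{1/3}),\qquad n\ge n_0.
\]
\end{itemize}
\end{thm}

\begin{thm}\label{t2}
Let $n>2$.
\begin{itemize}
\item[(1)] If a symmetric Dirichlet form satisfies SPI with rate \eqref{poly}, then
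\begin{equation}\label{hardy}
\int_0^\infty f^*(x)^2x^{-2/n}dx\le\frac{4j^2b^{2/n}}{(n-2)^2}\,\E(f),\qquad f\in\D(\E),
\end{equation}
where $f^*$ is the decreasing rearrangement of $|f|$. The constant is optimal.
\item[(2)] Some $\E_\rho$ satisfies SPI with the same rate $nj^{-n}s^{-\nu}$ as $\E_1$, while its Sobolev constant $\sup_f\|f\|_{2n/(n-2)}^2/\E_\rho(f)$ is strictly larger than that of $\E_1$.
\end{itemize}
\end{thm}

We compare these results with earlier work.
\begin{itemize}
\item[(i)] For $\bSP(s)=1+bs^{-\nu}$, the conversion in \cite{CY} yields $\bSL(s)=\nu\log\frac1s+\nu\log\log\frac1s+O(1)$ as $s\to0$. The classical results on Nash's inequality remove the double logarithm. Example \ref{ex}(2) shows that the best possible constant term is $\log b+\ell_n+\delta_n$.

\item[(ii)] Beckner \cite{Be} treated the opposite direction: the sharp log-Sobolev inequality gives Nash's inequality with an asymptotically sharp constant. The known proofs of the equivalence do not preserve optimal constants, see \cite[Section 4.2]{BDS}. We know of no earlier proof that a loss relative to $\R^n$ is unavoidable in our direction, or that it can be made to vanish as $n\to\infty$. Complete $n$-manifolds with nonnegative Ricci curvature give no counterexample, since on them the Carlen--Loss constant forces the manifold to be $\R^n$ \cite{DHV,Kr}.

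\item[(iii)] On $\R^n$, \eqref{hardy} is Alvino's sharp inequality \cite{Al}. Theorem \ref{t2}(1) derives it from the Carlen--Loss inequality and the Markov property alone. Kohler-Jobin's work \cite{KJ} is an earlier instance of deducing one sharp inequality from another through level sets.

\item[(iv)] The examples come from non-real zeros of the Mellin transform of a truncated $J_\nu^2$, and their SPI is checked by the argument of \cite{CL}. The upper bound uses a continuous version of the slicing in \cite{BCLS,CY,W}, in the spirit of IMS localization \cite{Si}, and the transport proof of the log-Sobolev inequality \cite{CE}.
\end{itemize}

Here are two applications. The second is in the setting of \cite{CY}.

\begin{example}\label{ex}
\begin{itemize}
\item[(1)] If SPI holds with the Euclidean rate $b_ns^{-\nu}$, then the semigroup of $\E$ satisfies
\[
\|P_t\|_{1\to\infty}\le e^{\delta_n}(4\pi t)^{-n/2},\qquad t>0.
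\]
As $n\to\infty$, this is the Euclidean bound up to a factor $1+O(e^{-cn^{1/3}})$. Nash's argument gives the factor $(4/e+o(1))^{n/2}$, see \cite[(6) and Section 4.2]{BDS}. We do not know whether the factor $e^{\delta_n}$ can be removed here.

\item[(2)] Suppose that $\mu(\Omega)=1$, $\E(\cdot,1)=0$, and SPI holds with rate $1+bs^{-\nu}$. Then the best SLSI rate $\bSL^*$ satisfies
\[
\limsup_{s\to0}\big(\bSL^*(s)-\log(bs^{-\nu})\big)\le\ell_n+\delta_n.
\]
For all $n\ge1$ and $b>0$, equality holds for some form of this kind.
\end{itemize}
\end{example}

\section{Proofs of the Main Theorems}

After a preliminary estimate, Lemmas \ref{l2}--\ref{l4} construct the examples and Lemmas \ref{l5}--\ref{l8} give the upper bounds. The letters $c,C$ denote positive absolute constants that may change from line to line. ``Large $n$'' means that $n$ exceeds a threshold depending only on the constants already fixed.

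Multiplying both $\mu$ and $\E$ by $k$ divides $\bSP$ by $k$ and subtracts $\log k$ from $\bSL$. Multiplying $\E$ alone by $k$ replaces $s$ by $ks$ in both rates. We may therefore take $b=nj^{-n}$, so that SPI reads
\begin{equation}\label{SP}
\mu(f^2)\le\frac{R^2}{j^2}\E(f)+\frac n{R^n}\mu(|f|)^2,\qquad R>0,
\end{equation}
and test SLSI at $s=1$ only. Let $\D_0$ consist of the bounded nonnegative $f\in\D(\E)$ with $\mu(f>0)<\infty$. Approximating $|f|$ by $(|f|-1/k)_+\wedge k$, we obtain
\begin{equation}\label{delta}
\delta_n=\sup\big\{\Ent_\mu(f^2)-\E(f)-\log A+n\big\},\qquad A:=2/\Gamma(\nu),
\end{equation}
where the supremum is over all forms satisfying \eqref{SP} and all $f\in\D_0$ with $\mu(f^2)=1$.

Let $j=j_1<j_2<\cdots$ be the positive zeros of $J_\nu$. For $\nu\ge1/2$ we have
\begin{equation}\label{zeros}
j\le\nu+C\nu^{1/3},\qquad j_2-j\ge\pi,\qquad j^2>(\nu+1)(\nu+5).
\end{equation}
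The first two bounds are classical \cite[Chapter XV]{Wat}, and the third is due to Lorch \cite{Lo}. Let $\chi(z)$ be the positive multiple of $e^{-z}J_\nu(je^{-z})1_{\{z\ge0\}}$ with $\int\chi^2=1$, and let $Z$ be a random variable with density $\chi^2$. Put
\[
h=\nu-1,\qquad\sigma=\nu^{1/3},\qquad\lambda=\nu^{2/3},\qquad X=\lambda Z.
\]

\begin{lemma}\label{l1}
\begin{itemize}
\item[(1)] For $t\ge1$ and $n\ge n(t)$ we have $\EE e^{2tX}\le e^{Ct^3}$.
\item[(2)] We always have $j^{-2}\EE e^{2Z}\le\nu^{-2}$. For large $n$, $j^{-2}\EE e^{2Z}\le\nu^{-2}(1-c_0/\lambda)$ with an absolute $c_0>0$.
\item[(3)] There is an absolute $K\ge1$ such that, for large $n$, the function $\zeta\mapsto\EE e^{\zeta X}$ has a complex zero with $|\zeta|\le K$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $v(z)=J_\nu(je^{-z})$ solves $v''=(\nu^2-j^2e^{-2z})v$, with $v(0)=0$ and $v,v'=O(e^{-\nu z})$. Multiply the equation by $e^{2(s-1)z}v$ and integrate. For $0\le s<\nu+1$ this gives
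\begin{equation}\label{agmon}
\int_0^\infty u'^2dz+\int_0^\infty\big(\nu^2-(s-1)^2-j^2e^{-2z}\big)u^2dz=0,\qquad u=e^{sz}\chi.
\end{equation}

(1) We use Agmon's argument, with $s=t\lambda$. Since $j^2\le\nu^2+C\lambda^2$, the coefficient of $u^2$ is at least $\nu^2(1-e^{-2z})-C_0t^2\lambda^2$ for an absolute $C_0$. Put $z_t=2C_0t^2/\lambda$ and take $n$ so large that $z_t\le1/2$. As $\nu^2=\lambda^3$, the coefficient is at least $C_0t^2\lambda^2$ for $z\ge z_t$. It is at least $-C_0t^2\lambda^2$ everywhere. Hence $\int_{z_t}^\infty u^2\le\int_0^{z_t}u^2\le e^{4C_0t^3}$.

(2) For $s=1$, \eqref{agmon} says $\nu^2\EE e^{2Z}=j^2-\|u'\|_2^2$, which gives the first claim. For large $n$, part (1) yields
\[
1\le\int u^2=-2\int zuu'\le2\|zu\|_2\|u'\|_2\le C\lambda^{-1}\|u'\|_2.
\]
Thus $\|u'\|_2^2\ge c\lambda^2\ge c_0j^2/\lambda$.

(3) For $s=0$, \eqref{agmon} gives $\|\chi'\|_2\le C\lambda$. So $\chi^2\le C\lambda$, and the density of $X$ is bounded by $C$. Suppose the claim fails. Then along some sequence $n\to\infty$ the transforms have no zeros in discs whose radii tend to infinity. By (1), along a subsequence $X$ converges in law to a non-atomic $X_\infty\ge0$, and the transforms converge locally uniformly to $L(\zeta)=\EE e^{\zeta X_\infty}$. This function is entire of order at most $3$.

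The theorems of Hurwitz and Hadamard give $L=e^P$ with $P$ a real polynomial of degree at most $3$. Since $P$ is convex on $\R$ and nonpositive on the negative axis, it is linear. Then $X_\infty$ is constant, a contradiction.
\end{proof}

Call $\eta\in C^\infty(\R)$ \emph{admissible} if $|\eta|\le1$, $|\eta'|\le1$ and
\begin{equation}\label{adm}
\EE\,\eta(a-Z)\le0\qquad\text{for all }a\in\R.
\end{equation}
Perturbations in such directions damage \eqref{SP} only to second order.

\begin{lemma}\label{l2}
Let $\eta$ be admissible, $\gamma=1-j^2/j_2^2$ and $0\le\eps\le\gamma/2$. If $n>1$, assume also $\eps\le n-1$. Then $\E_\rho$ satisfies \eqref{SP} for
\[
\rho(r)=\frac{1-\eps\eta(\log r)}{1-2\eps^2/\gamma}.
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} The nonzero Neumann eigenvalues of $\E_1$ on $(0,R)$ are $j_i^2/R^2$. The first eigenfunction $e_R$ has derivative proportional to $r^{-h}J_\nu(jr/R)$. If its energy is normalized to $1$, then $e_R'^2dm=\chi(\log R-\tau)^2d\tau$ with $\tau=\log r$.

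Write a Lipschitz function on $[0,R]$ as $f=\bar f+\alpha e_R+u$, where $\bar f$ is its mean and $u$ is orthogonal to $1$ and $e_R$. Put $\beta^2=\int_0^Ru'^2dm$. By \eqref{adm},
\begin{align*}
\int_0^R(1-\eps\eta(\log r))f'^2dm&\ge\alpha^2+\beta^2-\eps(2|\alpha\beta|+\beta^2)\\
&\ge(1-2\eps^2/\gamma)\alpha^2+(1-\gamma)\beta^2.
\end{align*}
On the other hand, $j^2R^{-2}\int_0^R(f-\bar f)^2dm\le\alpha^2+(1-\gamma)\beta^2$. Therefore
\[
\int_0^Rf^2dm\le\frac{R^2}{j^2}\E_\rho(f)+\bar f\int_0^Rf\,dm.
\]
If $f\ge0$ is non-increasing on $[0,\infty)$, then also $\int_R^\infty f^2dm\le\bar f\int_R^\infty f\,dm$. Since $\bar f\le nR^{-n}m(f)$, adding the two inequalities gives \eqref{SP} for such $f$.

{\bf Step 2.} By approximation it suffices to treat piecewise linear $f\ge0$ with compact support. We check that decreasing rearrangement with respect to $m$ does not increase $\E_\rho(f)$. Let $I(r)=r^{n-1}\sqrt{\rho(r)}$ and $m(f>t)=r_t^n/n$. The coarea formula and the Cauchy--Schwarz inequality give
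\[
\E_\rho(f)\ge\int_0^{\max f}\Big(\sum_{f(r)=t}I(r)\Big)^2\Big|\frac d{dt}m(f>t)\Big|^{-1}dt,
\]
with equality for non-increasing functions. So we need the sum to be at least $I(r_t)$ for almost every $t$.

If $n>1$, then $rI'/I\ge n-1-\eps\ge0$, and the largest solution of $f(r)=t$ is at least $r_t$. If $n=1$, either $r_t$ is the only solution, or the sum is at least $2\inf I\ge\sup I$.
\end{proof}

To find useful admissible functions we study
\begin{equation}\label{k}
k(u)=\prod_{i\ge1}\Big(1-\frac{j^2u}{j_i^2}\Big)^2=\sum_{l\ge0}(-1)^lB(l)u^l,\qquad
B(x)=\frac{j^{2x}(\nu+\frac12)_x}{(\nu+1)_x(2\nu+1)_x\Gamma(x+1)},
\end{equation}
where $(a)_x=\Gamma(a+x)/\Gamma(a)$. The function $k$ is a positive multiple of $u^{-\nu}J_\nu(j\sqrt u)^2$, and \eqref{k} gives its classical product and series expansions \cite[\S15.41, \S5.4]{Wat}. The Mellin transform
\begin{equation}\label{M}
M(z)=\int_0^1k(u)u^{-z-1}du=\sum_{l\ge0}\frac{(-1)^lB(l)}{l-z},\qquad\re z<0,
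\end{equation}
extends meromorphically to the plane, with simple poles at $0,1,2,\dots$.

\begin{lemma}\label{l3}
For every $n\ge1$, the function $M$ has a smallest real zero $x_*>0$, and it has a non-real zero with real part less than $x_*$.
\end{lemma}

\begin{proof}
{\bf Step 1.} Clearly $M>0$ on the negative axis. The Weber--Schafheitlin formula \cite[\S13.41]{Wat} states that
\[
\int_0^\infty k(u)u^{-z-1}du=-\frac{\pi B(z)}{\sin\pi z},\qquad-\nu-\tfrac12<\re z<0.
\]
Put $H(x)=\int_1^\infty k(u)u^{-x-1}du$ and $R(x)=\pi B(x)/H(x)$. Analytic continuation gives, for non-integer $x>0$,
\[
M(x)=H(x)\Big(\frac{R(x)}{-\sin\pi x}-1\Big).
\]
The real zeros are thus the solutions of $R(x)=|\sin\pi x|$ in the intervals $(2l-1,2l)$, $l\ge1$. At both ends of each such interval, $M\to+\infty$.

The function $H$ is log-convex. The function $B$ is log-concave, because $(\log\Gamma)''$ is positive and decreasing and $\nu+\frac12\ge1$. So $R$ is log-concave on $(0,\infty)$. Moreover $R(x)\to0$ as $x\to\infty$, since $B$ decays faster than every exponential and $H$ does not. Hence $x_*$ exists.

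{\bf Step 2.} Let $N\ge6$ be the even integer in $[\nu+4,\nu+6)$. We show that $x_*>N$. Write $k(e^t)=e^{-\nu t}v(t)^2$, where $v$ is a multiple of $J_\nu(je^{t/2})$. Then
\[
v''+qv=0,\qquad q=\tfrac14(j^2e^t-\nu^2),\qquad v(0)=0,\qquad|v'(0)|=\prod_{i\ge2}(1-j^2/j_i^2)\in(0,1).
\]
For $t\ge0$ the coefficient $q$ is positive and increasing. So $|v|$ is concave up to its first maximum, and it never exceeds this maximum, because $v^2+v'^2/q$ is non-increasing. Thus $|v(t)|\le t$, which gives $H(x)\le2x^{-3}$ and $R(x)\ge\frac\pi2x^3B(x)$. In particular $R(1)>1$, since $B(1)=j^2/(2\nu+2)>5/2$.

To bound $B(N)$ we use \eqref{zeros} and
\[
\frac{(\nu+\frac12)_N}{(\nu+1)_N}\ge\sqrt{\frac\nu{\nu+N}}\ge\frac14,\qquad
(2\nu+1)_N\le\Big(\frac{5\nu+7}2\Big)^N,\qquad N!\le e\sqrt N\Big(\frac Ne\Big)^N.
\]
The first bound follows from $(x+\frac12)^2\ge x(x+1)$, and the second from the arithmetic--geometric mean inequality. Since $\nu+5>N-1$ and $N\le4(\nu+1)$, we get
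\[
B(N)\ge\frac{(2e/5)^N}{4e\sqrt N}\Big(\frac{\nu+5}N\Big)^N\Big(\frac{\nu+1}{\nu+7/5}\Big)^N
\ge\frac{(2e/5)^6}{4e\sqrt N}\cdot\frac13\cdot e^{-8/5}\ge\frac1{100\sqrt N}.
\]
Hence $R(N)\ge\pi6^{5/2}/200>1$. Log-concavity gives $R>1$ on $[1,N]$, so $x_*>N$. As $R(x_*)\le1<R(N)$, it also shows that $R$ is strictly decreasing on $[x_*,\infty)$.

{\bf Step 3.} Let $P\ge N$ be the even integer with $P+1<x_*<P+2$. We claim that every interval $(2l-1,2l)$ with $2l\ge P+2$ contains two zeros, counted with multiplicity, whose sum is at least $4l-1$.

The first such interval contains $x_*$, and $M<0$ at the midpoint of each later one. So the interval has a smallest zero $a$, and $a\ge x_*$. If $a\ge2l-\frac12$, the claim holds because the number of zeros in the interval is even. Otherwise $a'=4l-1-a>a$ satisfies $R(a')<R(a)=|\sin\pi a'|$. Then $M(a')<0$, and there is a zero in $(a',2l)$.

{\bf Step 4.} We have $k(e^t)=v'(0)^2(t^2-\nu t^3+O(t^4))$, and its $i$-th derivative at $0$ equals $\sum_l(-1)^lB(l)l^i$. Insert
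\[
\frac1{l-z}=-\sum_{i=0}^3\frac{l^i}{z^{i+1}}+\frac{l^4}{z^4(l-z)}
\]
into \eqref{M}. On the circles $|z|=2L+\frac12$, $L\in\mathbb N$, we have $|z|\le(2l+1)|l-z|$, and so
\[
M(z)=-2v'(0)^2z^{-3}\big(1-3\nu z^{-1}+O(|z|^{-2})\big).
\]
Integrate $M'/M$ and $zM'/M$ over these circles and let $L\to\infty$. Inside, the zeros are three fewer than the poles, and their sum exceeds the sum of the poles by $3\nu+o(1)$.

Remove the pairs of zeros from Step 3 together with the poles $P+1,\dots,2L$. There remain $P-2$ zeros, whose real parts add up to at most $\frac12P(P+1)+3\nu+o(1)$. If every zero had real part at least $x_*>P+1$, we would get $(P-4)(P+1)<6\nu$. This is impossible, since $P-4\ge\nu$ and $P+1\ge7$.
\end{proof}

Let $g_1=\sqrt A\,e^{-r^2/2}$ and, for $n>2$, $g_2=(1+r^2)^{-h}$. These are the extremals for $\E_1$ in the log-Sobolev inequality and, by Bliss \cite{Bl}, in the Sobolev inequality. Let $q_i$ be the probability density of $\tau=\log r$ under the normalized measure $g_i'^2dm$. With $u=e^{2\tau}$ and $k_+=k1_{[0,1]}$ we have, up to positive factors independent of $\tau$,
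\begin{equation}\label{dens}
q_1(\tau)\propto u^{\nu+1}e^{-u},\qquad q_2(\tau)\propto u^{\nu+1}(1+u)^{-n},\qquad\chi(a-\tau)^2\propto u^{\nu+1}k_+(e^{-2a}u).
\end{equation}

\begin{lemma}\label{l4}
\begin{itemize}
\item[(1)] Let $i=1$ and $n\ge1$, or $i=2$ and $n>2$. Then $\int\eta q_i>0$ for some admissible $\eta$.
\item[(2)] For large $n$ there is an admissible $\eta$ with $\int\eta q_1\ge e^{-C\sigma}$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Let $\mathcal C\subset C(0,\infty)$ be the convex cone of functions $F(u)=\int k_+(tu)\Pi(dt)$, where $\Pi$ is a positive Radon measure on $[0,\infty)$. We have $\Pi([0,1/(2u)])\le F(u)/k(1/2)$, and $t\mapsto k_+(tu)$ is continuous with compact support. By vague compactness, $\mathcal C$ is closed under locally uniform convergence.

Let $F(u)=e^{-u}$ if $i=1$ and $F(u)=(1+u)^{-n}$ if $i=2$. Suppose that $F\in\mathcal C$. Then $\Pi(\{0\})=0$, since $F$ vanishes at infinity, and
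\[
\int t^z\,\Pi(dt)=\frac{\widehat F(z)}{M(z)},\quad-n<\re z<0,\qquad\text{where }\widehat F(z)=\Gamma(-z)\ \text{ or }\ \frac{\Gamma(-z)\Gamma(n+z)}{\Gamma(n)}.
\]
The simple poles at $0,1,\dots$ cancel, so the quotient is holomorphic near every point of the real interval $(-n,x_*)$. By Landau's theorem, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point \cite[Chapter II, \S5]{Wi}. Hence the integral converges and is holomorphic in the whole strip $-n<\re z<x_*$. But the quotient has a pole in that strip by Lemma \ref{l3}. So $F\notin\mathcal C$.

The Hahn--Banach theorem and \eqref{dens} now give a compactly supported signed measure $\xi$ on $\R$ such that $\int q_i\,d\xi>0$ and $\int\chi(a-\tau)^2\xi(d\tau)\le0$ for all $a$. Convolve $\xi$ with a sufficiently narrow smooth probability density, and multiply by a small positive constant.

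(2) Let $\tau$ have density $q_1$, and put $\tau_0=\frac12\log(\nu+1)$ and $Y=\lambda(\tau-\tau_0)$. By Stirling's formula, uniformly for complex $|\zeta|\le5K$,
\[
\EE e^{\zeta Y}=\frac{\Gamma(\nu+1+\zeta\lambda/2)}{\Gamma(\nu+1)(\nu+1)^{\zeta\lambda/2}}=\exp\big(\zeta^2\sigma/8+O(1)\big).
\]
Let $\zeta_0$ be a zero from Lemma \ref{l1}(3), and put $\eta_0(x)=\re(\vartheta e^{-\zeta_0x})$. For a suitable $\vartheta$ with $|\vartheta|=1$ and large $n$,
\[
\EE\eta_0(x-X)=0\ \ (x\in\R),\qquad\EE\eta_0(Y)\ge e^{-K^2\sigma},\qquad\EE e^{5K|Y|}\le e^{4K^2\sigma}.
\]
Let $D=6K\sigma$. Choose a smooth $\omega:\R\to[0,1]$ that equals $1$ on $[-D,D]$, vanishes off $(-2D,2D)$ and has $|\omega'|\le1$. Put $\eta_1=\omega\eta_0-(1-\omega)e^{4KD}$. Then $\eta_1\le\eta_0$ on $[-4D,4D]$, $\eta_1<0$ off $(-2D,2D)$, and $\eta_1\le e^{2KD}$ everywhere. We claim that
\[
\EE\eta_1(x-X)\le\EE[e^{2KX};X>2D]\le e^{-KD},\qquad x\in\R.
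\]
The second inequality follows from Lemma \ref{l1}(1). The first is clear for $x\le-2D$. For $x>4D$, it holds because $\eta_1(x-X)>0$ forces $X>2D$. In the remaining case,
\[
\EE\eta_1(x-X)=\EE(\eta_1-\eta_0)(x-X)\le\EE[e^{K|x-X|};x-X<-4D],
\]
and on this event $X>2D$ and $|x-X|\le2X$. This proves the claim.

Next, $|\eta_1-\eta_0|(x)\le2e^{-KD}e^{5K|x|}$, so $\EE\eta_1(Y)-e^{-KD}\ge\frac12e^{-K^2\sigma}$ for large $n$. The function
\[
\eta(\tau)=\frac{\eta_1(\lambda(\tau-\tau_0))-e^{-KD}}{C\lambda e^{4KD}}
\]
therefore has the required properties.
\end{proof}

We turn to the upper bounds. In Lemmas \ref{l5}--\ref{l8} we assume that $n>2$, that $\E$ satisfies \eqref{SP}, and that $f\in\D_0$. Define $r_t$ by $\mu(f>t)=r_t^n/n$, and set
\[
g(r)=\int_0^\infty1_{\{r<r_t\}}dt,\qquad\psi(\tau)=e^{h\tau}g(e^\tau).
\]
Thus $g$ is the decreasing rearrangement of $f$ with respect to $m$, and $\psi^2d\tau=r^{-2}g^2dm$. The function $\psi$ vanishes for large $\tau$ and is $O(e^{h\tau})$.

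\begin{lemma}\label{l5}
Let $\phi(\tau)$ and $\Theta(\tau,a)$ be nonnegative, bounded and Lipschitz, with $\EE\,\Theta(\tau,\tau+Z)^2=1$ for all $\tau$. Then
\[
2\int\psi(h\phi+\phi')d\tau\le\E(f)+\int\Big\{\phi^2+j^{-2}\EE\Big[e^{2Z}\big(\partial_\tau(\phi\Theta)\big)^2\big|_{a=\tau+Z}\Big]\Big\}d\tau.
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} Put $\chi_a(\tau)=\Theta(\tau,a)\chi(a-\tau)$, so that $\int\chi_a(\tau)^2da=1$. Define the slices
\[
\Phi_a(u)=\int_0^u\chi_a(\log r_t)\,dt,\qquad\text{with }\chi_a(-\infty)=0.
\]
Minkowski's inequality gives $\int|\Phi_a(u)-\Phi_a(v)|^2da\le|u-v|^2$. It follows that
\begin{equation}\label{contr}
\int\E(\Phi_a(f))\,da\le\E(f).
\end{equation}
To see this, consider the bounded forms $\E^{(s)}(f)=s^{-1}\mu(f(f-P_sf))$. If $f$ is simple with values $u_i$, then
\[
\E^{(s)}(\Phi(f))=\sum_{i,l}c_{il}(\Phi(u_i)-\Phi(u_l))^2+\sum_ic_i\Phi(u_i)^2
\]
whenever $\Phi(0)=0$, with nonnegative coefficients independent of $\Phi$. So, with the maps $\Phi_a$ held fixed, \eqref{contr} holds for $\E^{(s)}$ and nonnegative simple functions. Fatou's lemma extends it to our $f$, and monotone convergence as $s\downarrow0$ extends it to $\E$.

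{\bf Step 2.} Fix $a$ and let $R=e^a$. The function $g_a(r):=\Phi_a(g(r))=\int\chi_a(\log r_t)1_{\{r<r_t\}}dt$ vanishes for $r\ge R$. Let $\bar g_a$ be its $m$-mean on $(0,R)$. Then \eqref{SP}, applied to $\Phi_a(f)$, says exactly that
\[
\int_0^R(g_a-\bar g_a)^2dm\le\frac{R^2}{j^2}\E(\Phi_a(f)).
\]
The function $G_a(r)=r^h(\phi\chi_a)(\log r)$ vanishes at $0$ and on $[R,\infty)$. Therefore
\begin{equation}\label{dual}
2\int G_a(r_t)\chi_a(\log r_t)dt=2\int_0^RG_a'(g_a-\bar g_a)dr\le\E(\Phi_a(f))+\frac{R^2}{j^2}\int_0^RG_a'^2r^{1-n}dr.
\end{equation}
We have $G_a=\phi\Theta F$, where $F(r)=r^h\chi(a-\log r)$ is a multiple of $r^\nu J_\nu(jr/R)$ on $(0,R)$. It solves $-(r^{1-n}F')'=j^2R^{-2}r^{1-n}F$. Integrating by parts, we find that the last term of \eqref{dual} equals
\[
\int\chi(a-\tau)^2\Big\{(\phi\Theta)^2+j^{-2}e^{2(a-\tau)}\big(\partial_\tau(\phi\Theta)\big)^2\Big\}d\tau.
\]
Now integrate \eqref{dual} in $a$ and use \eqref{contr}. The left side becomes $2\int r_t^h\phi(\log r_t)dt=2\int\psi(h\phi+\phi')d\tau$.
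\end{proof}

Lemma \ref{l4} shows that $q_1$ is not a positive mixture of the densities $\chi(a-\cdot)^2$. The next lemma provides a very accurate approximate mixture.

\begin{lemma}\label{l6}
There is an absolute $c_1>0$ with the following property. For large $n$ there is a positive, piecewise smooth $w$ on $\R$, with $\sqrt w$ bounded and Lipschitz, such that the quantities
\[
\bar w(y)=\EE w(y+Z),\qquad\EE_y[\,\cdot\,]=\frac{\EE[\,\cdot\;w(y+Z)]}{\bar w(y)},\qquad\theta=\frac{\bar w'}{2\bar w},\qquad\Upsilon=\frac{w'}{2w}(y+Z)-\theta(y)
\]
satisfy, for $|y|\le c_1/\sigma$,
\begin{gather}
|\theta(y)-(\nu+1)(1-e^{2y})|\le e^{-c\sigma},\label{w1}\\
\EE_y[e^{2Z}\Upsilon^2]\le C\lambda,\qquad|\EE_y[e^{2Z}\Upsilon]|\le1,\label{w2}\\
j^{-2}\EE_ye^{2Z}\le\nu^{-2}\big(1-c_0/(2\lambda)\big).\label{w3}
\end{gather}
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $p(y)=\exp((\nu+1)(2y-e^{2y}))$ and $\K u(y)=\EE u(y+Z)$. We solve $\K w\approx p$ by a truncated Neumann series. Fix a small absolute $\alpha\in(0,1/13)$ and put $N=\lfloor\alpha^2\sigma\rfloor$.

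In the complex disc $|y|\le3\alpha/\sigma$, the function $p'/p=2(\nu+1)(1-e^{2y})$ has modulus at most $13\alpha\lambda$. Its real part decreases along horizontal rays going to the right from this disc. Cauchy's estimate on circles of radius $l/(\alpha\lambda)\le\alpha/\sigma$ therefore gives
\[
|p^{(l)}(y+s)|\le(e^{13}\alpha\lambda)^le^{\lambda s}|p(y)|,\qquad|y|\le2\alpha/\sigma,\quad s\ge0,\quad0\le l\le N.
\]
With independent copies $Z_1,\dots,Z_l$ of $Z$,
\[
(\K-1)^lp(y)=\EE\int_0^{Z_1}\!\!\cdots\int_0^{Z_l}p^{(l)}(y+s_1+\dots+s_l)\,ds_l\cdots ds_1.
\]
By Lemma \ref{l1}(1) we may choose $\alpha$ so that $e^{13}\alpha\,\EE e^X\le1/4$ for large $n$. Then, for the same $y$ and $s$,
\begin{equation}\label{neu}
|(1-\K)^lp^{(i)}(y+s)|\le4^{-l}\lambda^ie^{\lambda s}|p(y)|,\qquad l<N,\quad i=0,1.
\end{equation}

{\bf Step 2.} Put $w_0=\sum_{l=0}^{N-2}(1-\K)^lp$, so that $\K w_0=p-(1-\K)^{N-1}p$. By \eqref{neu}, $Q=w_0/p$ is holomorphic in $|y|<2\alpha/\sigma$ and satisfies $|Q-1|\le1/3$ there. So $|Q'|\le C\sigma$ on $[-\alpha/\sigma,\alpha/\sigma]$. Extend $Q$ from this interval to a continuous function $\widetilde Q$ on $\R$ that is constant on each side, and set $w=p\widetilde Q$.

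For real $|y|\le\alpha/(2\sigma)$, $s\ge0$ and $i=0,1$, \eqref{neu} gives
\[
|(w-w_0)^{(i)}(y+s)|\le C\lambda^ie^{\lambda s}p(y)1_{\{\lambda s\ge\alpha\sigma/2\}}.
\]
Since $\EE[e^X;X\ge\alpha\sigma/2]\le Ce^{-\alpha\sigma/2}$, we obtain $|\bar w^{(i)}(y)-p^{(i)}(y)|\le C\lambda^ie^{-c\sigma}p(y)$. This proves \eqref{w1}.

{\bf Step 3.} For these $y$ we have $w(y+Z)/\bar w(y)\le Ce^X$. Also $e^{2Z}-1\le2\lambda^{-1}Xe^{2Z}$, so \eqref{w1} gives
\[
|\Upsilon|\le C\sigma+C\nu(e^{2Z}-1)\le C\sigma(1+Xe^{2Z}).
\]
Lemma \ref{l1}(1) now yields the first bound in \eqref{w2}. As $\EE_y\Upsilon=0$, it also yields $|\EE_y[e^{2Z}\Upsilon]|=|\EE_y[(e^{2Z}-1)\Upsilon]|\le C/\sigma\le1$.

Finally let $|y|\le c_1/\sigma$, with $c_1\le\alpha/2$. On $[y,\infty)$ we have $w'/w\le4(\nu+1)|y|+C\sigma\le5c_1\lambda$. Hence $w(y+Z)e^{-5c_1X}$ is a non-increasing function of $Z$, and Chebyshev's association inequality gives
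\[
\EE_ye^{2Z}\le\frac{\EE[e^{2Z}e^{5c_1X}]}{\EE e^{5c_1X}}\le1+\EE[(e^{2Z}-1)e^{5c_1X}]\le\EE e^{2Z}+\frac{Cc_1}\lambda.
\]
For small $c_1$, \eqref{w3} follows from Lemma \ref{l1}(2) and $j>\nu$.
\end{proof}

The next lemma is a Hardy inequality with a variable exponent $S$. Its main error term vanishes when $S'=2S$, which corresponds to a Gaussian.

\begin{lemma}\label{l7}
There is an absolute $\eps_0>0$ such that, for large $n$ and every Lipschitz function $S$ on $\R$ with $|S-h|\le\eps_0\lambda$ and $|S'|\le\eps_0\lambda^2$,
\begin{equation}\label{ric}
\E(f)\ge\int\psi^2\Big\{S'+2hS-S^2-C\lambda^{-2}(S'-2S)^2-e^{-c\sigma}\Big\}d\tau.
\end{equation}
\end{lemma}

\begin{proof}
Take $\eps_0\le c_1$ and put $U=S'+2hS-S^2$. Then $|U-h^2|\le2\eps_0\lambda^2$, so $U\ge\nu^2/2$ and $1/U\ge\nu^{-2}(1-2\eps_0/\lambda)$. Define
\[
\phi(\tau)=\int_0^\infty e^{-hs}(U\psi)(\tau-s)\,ds,\qquad\varphi=\phi'-(S'/S+h-S)\phi.
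\]
The function $\phi$ is nonnegative and Lipschitz, and it decays exponentially at $\pm\infty$. Direct computation gives
\[
U\psi=h\phi+\phi'=\varphi+\frac{U\phi}S,\qquad\Big(\frac{\phi^2}S\Big)'=\frac{2\varphi\phi}S+\frac{U\phi^2}{S^2}-\phi^2.
\]
Consequently
\begin{equation}\label{id}
\int\psi(h\phi+\phi')=\int U\psi^2=\int\Big(\phi^2+\frac{\varphi^2}U\Big),\qquad
\nu^{-2}\phi^2\le C(\psi^2+\nu^{-4}\varphi^2).
\end{equation}

Define $y(\tau)$ by $S=(\nu+1)e^{2y}$. Then $|y|\le c_1/\sigma$ and $y'-1=(S'-2S)/(2S)$. We apply Lemma \ref{l5} with
\[
\Theta(\tau,a)^2=\frac{w(y(\tau)+a-\tau)}{\bar w(y(\tau))}.
\]
At $a=\tau+Z$ we have $\partial_\tau\log\Theta=(y'-1)\Upsilon-\theta(y)$. Hence $\partial_\tau(\phi\Theta)=\Theta(\varphi+\phi\,\Xi)$, where
\[
\Xi=(y'-1)(\Upsilon+2)+\big(\nu+1-S-\theta(y)\big).
\]
Put $D=|y'-1|+e^{-c\sigma}$, with $c$ from \eqref{w1}, and note that $D\le\eps_0\sigma$ for large $n$. Lemma \ref{l6} gives $|\EE_y[e^{2Z}\Xi]|\le CD$ and $\EE_y[e^{2Z}\Xi^2]\le C\lambda D^2$. By \eqref{w3}, Young's inequality and \eqref{id},
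\begin{align*}
j^{-2}\EE_y[e^{2Z}(\varphi+\phi\,\Xi)^2]
&\le\nu^{-2}\Big\{\Big(1-\frac{c_0}{4\lambda}\Big)\varphi^2+C\lambda D^2\phi^2\Big\}\\
&\le\nu^{-2}\Big(1-\frac{c_0}{4\lambda}+\frac{C\eps_0^2}\lambda\Big)\varphi^2+C\lambda D^2\psi^2\\
&\le\frac{\varphi^2}U+C\lambda D^2\psi^2,
\end{align*}
provided $\eps_0$ is small. Lemma \ref{l5} and \eqref{id} now give $\E(f)\ge\int(U-C\lambda D^2)\psi^2$. This implies \eqref{ric}, because $\lambda/S^2\le C\lambda^{-2}$.
\end{proof}

\begin{lemma}\label{l8}
For large $n$ and $\mu(f^2)=1$ we have $\Ent_\mu(f^2)\le\E(f)+\log A-n+e^{-c\sigma}$.
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $V(t)=(n-1)\log t-t^2$. The probability density $Ae^V$ on $(0,\infty)$ has its maximum at $t_0=\sqrt{(n-1)/2}$. Stirling's formula gives $Ae^{V(t_0)}\to\sqrt{2/\pi}$. From the bounds on $V''$,
\[
V(t)\le V(t_0)-(t-t_0)^2\quad(t>0),\qquad V(t)\ge V(t_0)-5(t-t_0)^2\quad(t\ge t_0/2).
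\]
Let $T:\{g>0\}\to(0,\infty)$ be the increasing bijection that transports $g^2dm$ to $Ae^Vdt$. It is locally Lipschitz, and almost everywhere
\begin{equation}\label{MA}
g^2r^{n-1}=Ae^{V(T)}T',\qquad g^2r^n\le n.
\end{equation}
The second relation holds because $g$ is non-increasing and $m(g^2)=1$.

We truncate $T$ so that Lemma \ref{l7} applies. Fix a small absolute $\eps\le1/10$ and put
\[
L=\eps\sqrt\sigma,\qquad I=[t_0-L,t_0+L],\qquad J=\{r:|T(r)-t_0|\le\eps L\}.
\]
Then $\int_{J^c}g^2dm\le Ce^{-\eps^4\sigma}$. For $r>0$ define
\[
\widetilde T(r)=t_0+\int_{T^{-1}(t_0)}^r\min\{T',L^2\}1_{I\cap J}.
\]
We have $|\widetilde T-t_0|\le\eps L$. On $\{g>0\}$, $\widetilde T$ lies between $t_0$ and $T$, so $V(\widetilde T)\ge V(T)$.

Let $\bar r$ be the point of $I$ nearest to $r$, and set $S(\log r)=\bar r\,\widetilde T(r)$. Then $S'=r\widetilde T+r^2\widetilde T'$ on $I$ and $S'=0$ off $I$. For large $n$,
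\[
|S-h|\le(1+2\eps)t_0L\le2\eps\lambda,\qquad0\le S'\le2\eps^2\lambda^2.
\]
For small $\eps$, Lemma \ref{l7} therefore gives $\E(f)\ge\int Wg^2dm$, where $r^2W(r)$ is the expression in braces in \eqref{ric}. It remains to bound $\int\Delta g^2dm$ from below, where
\[
\Delta=W+\log A-n-\log g^2\qquad\text{on }\{g>0\}.
\]

{\bf Step 2.} Let $r\in I$, and put $u=\widetilde T'$ and $v=\widetilde T/r\le2$. With $C_1$ independent of $\eps$,
\[
W\ge u+(n-1)v-\widetilde T^2-C_1\sigma^{-1}\big((u-1)^2+(v-1)^2\big)-e^{-c\sigma}.
\]
We require $2C_1\eps^2\le1$. Applying the elementary inequality
\begin{equation}\label{log}
x-1-\log x\ge\frac{(x-1)^2}{2\max\{1,x\}},\qquad x>0,
\end{equation}
to $v$, we get
\[
\Delta\ge u-1-\frac{(u-1)^2}{2L^2}+\Lambda-e^{-c\sigma},\qquad\Lambda:=\log\frac{Ae^{V(\widetilde T)}}{g^2r^{n-1}}.
\]
By \eqref{MA}, we have both $\Lambda\ge-\log T'$ and $\Lambda\ge-5\eps^2L^2-\log n$. There are three cases.
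\begin{itemize}
\item If $r\in J$ and $T'\le L^2$, then $u=T'$, and \eqref{log} gives $\Delta\ge-e^{-c\sigma}$.
\item If $r\in J$ and $T'>L^2$, then $u=L^2$, and $\Delta\ge(\frac12-5\eps^2)L^2-2-\log n\ge0$.
\item If $r\notin J$, then $u=0$ and $\Delta\ge-\sigma$.
\end{itemize}

{\bf Step 3.} Let $r\notin I$. Since $(1+2\eps)^2<3/2$ and $L\to\infty$,
\[
r^2W\ge h^2-(S-h)^2-C\lambda\ge\nu^2-\tfrac32\nu L^2.
\]
By \eqref{MA}, $\Delta\ge F(r)+\log A-n-\log n$, where $F(r)=(\nu^2-\frac32\nu L^2)r^{-2}+n\log r$. The only critical point of $F$ is its minimum at $r^2=\nu-\frac32L^2$, and this point lies in $I$. Hence, by Taylor's formula,
\[
F(r)\ge\min_\pm F(t_0\pm L)=\nu\log\nu+\nu+\big(\tfrac12+o(1)\big)L^2.
\]
As $\log A=-\nu\log\nu+\nu+O(\log n)$, we get $\Delta\ge0$ off $I$.

Altogether $\int\Delta g^2dm\ge-e^{-c\sigma}-C\sigma e^{-\eps^4\sigma}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
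Take $\eta$ from Lemma \ref{l4}(1) and put $\kappa=\int\eta q_i\in(0,1]$. Take $\rho$ from Lemma \ref{l2}, with $0<\eps\le\gamma\kappa/4$, and with $\eps\le n-1$ if $n>1$. Then $\E_\rho$ satisfies \eqref{SP}, and
\begin{equation}\label{gain}
\frac{\int g_i'^2\rho\,dm}{\int g_i'^2dm}=\frac{1-\eps\kappa}{1-2\eps^2/\gamma}\le1-\frac{\eps\kappa}2.
\end{equation}
For $i=2$, the test functions $(g_2-t)_+$ with $t\downarrow0$ prove Theorem \ref{t2}(2).

For $i=1$ we have $m(g_1^2)=1$, $\E_1(g_1)=\nu$ and $\Ent_m(g_1^2)=\log A-\nu$. So \eqref{delta} and \eqref{gain} give $\delta_n\ge\nu\eps\kappa/2>0$, which is Theorem \ref{t1}(1).

For large $n$, use instead the function $\eta$ of Lemma \ref{l4}(2), with $\eps=\gamma\kappa/4$. Since $\nu\gamma\ge c$ by \eqref{zeros}, we get $\delta_n\ge c\kappa^2\ge e^{-C\sigma}$. Lemma \ref{l8} and \eqref{delta} give $\delta_n\le e^{-c\sigma}$. This proves Theorem \ref{t1}(2).

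For Theorem \ref{t2}(1) we may assume \eqref{SP} and $f\in\D_0$, by scaling and monotone convergence. Apply Lemma \ref{l5} with $\Theta=1$ and $\phi(\tau)=h^2\int_0^\infty e^{-hs}\psi(\tau-s)ds$, so that $h\phi+\phi'=h^2\psi$. By Lemma \ref{l1}(2), $j^{-2}\EE e^{2Z}\le h^{-2}$. Since $\int\phi\phi'=0$,
\[
2h^2\int\psi^2\le\E(f)+h^{-2}\int(h\phi+\phi')^2=\E(f)+h^2\int\psi^2.
\]
Thus $h^2\int r^{-2}g^2dm\le\E(f)$, which is \eqref{hardy} after the substitution $x=r^n/n$. For optimality, note that $\E_1$ satisfies \eqref{SP} by Lemma \ref{l2} with $\eps=0$. For the non-increasing functions $f=(\min\{1,r^{-h}\}-t)_+$, the ratio $\E_1(f)/\int r^{-2}f^2dm$ tends to $h^2$ as $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Examples \ref{ex}]
(1) We use the Gross--Davies--Simon estimate in the following form, see \cite{Ba,BCL}; for non-local forms the Stroock--Varopoulos inequality replaces the chain rule. Under SLSI, for a positive continuous function $s(p)$,
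\[
\log\|P_t\|_{1\to\infty}\le\int_1^\infty\bSL(s(p))\frac{dp}{p^2}\qquad\text{if}\qquad t=\int_1^\infty\frac{s(p)}{4(p-1)}dp.
\]
Here $\bSL(s)=\delta_n-\nu\log(\pi e^2s)$. As in \cite{BCL}, take $s(p)=4t(p-1)/p^2$. The claim follows from $\int_0^1\log(x(1-x))dx=-2$.

(2) Let $b'>b$, and choose $s_0$ with $1+bs^{-\nu}\le b's^{-\nu}$ for $s\le s_0$. The Dirichlet form $\E(f)+s_0^{-1}\mu(f^2)$ satisfies SPI with rate $b's^{-\nu}$ for all $s>0$. Hence $\bSL^*(s)\le\log(b's^{-\nu})+\ell_n+\delta_n+s/s_0$, and the upper bound follows.

For equality, choose spaces $(\Omega_l,\mu_l,\E^l)$ satisfying SPI with rate \eqref{poly}, numbers $s_l>0$, and functions $f_l\in\D_0$ with $\mu_l(f_l^2)=1$, such that
\[
\Ent_{\mu_l}(f_l^2)-s_l\E^l(f_l)\ge\log(bs_l^{-\nu})+\ell_n+\delta_n-1/l.
\]
Restricting $\E^l$ to functions that vanish off $\{f_l>0\}$, we may assume $\mu_l(\Omega_l)<\infty$. The rescaling $(\mu_l,\E^l,s_l,f_l)\mapsto(t^\nu\mu_l,t^{\nu-1}\E^l,ts_l,t^{-\nu/2}f_l)$ preserves all these properties. So we may also assume $s_l\to0$ and $\sum_l\mu_l(\Omega_l)\le1/2$.

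The direct sum $\E'$ of these forms, on the disjoint union $\Omega'$, satisfies the same SPI. Add an atom $o$ that brings the total mass to $1$, and define $\E(f)=\E'((f-f(o))|_{\Omega'})$ whenever $(f-f(o))|_{\Omega'}\in\D(\E')$. This is a Dirichlet form with $\E(\cdot,1)=0$. For $f\ge0$ we have $\mu(|f-f(o)|)\le\mu(f)$, because $\mu(\{o\})\ge1/2$. Hence
\[
\mu(f^2)-\mu(f)^2\le\mu\big((f-f(o))^2\big)\le s\E(f)+bs^{-\nu}\mu(f)^2.
\]
So SPI holds with rate $1+bs^{-\nu}$. Testing SLSI at $s_l$ with $f_l$, extended by zero, gives the equality.
\end{proof}

\end{document}
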